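# The Input-to-State Gain of Finite Optimal Transport Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of the squared Wasserstein distance to a target density is distributionally input-to-state stable (dISS) along absolutely continuous solutions. We determine how much of this robustness survives when the flow is run by $N$ agents in dimension $d\ge2$, each moving toward the centroid of its transport cell. Let $\delta$ bound the root-mean-square disturbance, and let the agents carry independent Brownian noise with diffusion coefficient $\sigma>0$. For every target density bounded above and below on a compact convex domain, and from every initial configuration, we prove that the root-mean-square Wasserstein error is ultimately at most a constant times

$$N^{-1/d}+\sqrt\sigma+\delta+\Big(\frac{\delta^2}{\sigma N^{2/(d-1)}}\Big)^{\frac{d-1}{2d}}.$$

The choice $\sigma=N^{-2/d}$ gives the bound $\delta+N^{-1/d}$. For the uniform target on a cube, $N$ a power of two and $\sigma\le N^{-2/d}$, the displayed bound, capped at one, is attained up to constants. Robustness then has a critical noise level, $N^{-2/(d-1)}$. Without noise it fails for this target and every $N$. A deterministic disturbance of root-mean-square size $O(N^{-1/d})$ drives an optimal configuration, without collisions, to an equilibrium where all agents lie on a line segment.

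## I. Introduction

Controllers for large swarms are usually designed for a density and then executed by finitely many agents. A robustness guarantee for the density is useful only if the agents inherit it. A designer therefore needs to know how the error depends jointly on the number of agents and on the size of the disturbances.

Input-to-state stability [2] and its stochastic counterpart [3] quantify the effect of disturbances in finite dimensions. Pascual and Martínez [1] extended them to Wasserstein space through the notion of dISS, and established it for several classes of gradient flows. They also proposed to use dISS to choose the size of a swarm. For the semi-discrete optimal transport flow they state an ultimate bound of order $N^{-2/d}$ on the squared error. That statement involves no external disturbance, and its proof assumes that the flow approaches a global minimizer.

Related dynamics appear in coverage control [4] and in quantization, where convergence to a critical point is known for subanalytic densities [6]. Mérigot, Santambrogio and Sarrazin [5] observed that critical points can have an error of order one, with all agents on a line. They also proved a gradient dominance inequality for well-separated configurations, which gives a squared error of order $N^{-1/d}$ at spacing $N^{-1/d}$. Gu, Guo and Zhang [7] study the regularity of the energy and the ergodicity of its discretized Langevin dynamics for fixed $N$. Kalise, Moschen and Pavliotis [8] prove an input-to-state estimate for $N$ agents with smooth interactions and a fixed noise level. It holds near the target, for times exponentially long in $N$. None of these results gives the disturbance gain of the finite transport flow.

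*Statement of Contributions:* We obtain three results in dimension $d\ge2$.

1. For targets bounded above and below on a compact convex domain, we prove a global, all-time, mean-square dISS estimate for noisy agents. Its constants do not depend on $N$, the noise or the disturbance (Theorem IV.2). The main tool is a gradient dominance inequality with a Laplacian term, which needs no separation of the agents.
2. For the uniform target on a cube, $N$ a power of two and $\sigma\le N^{-2/d}$, we prove a matching lower bound (Theorem V.1). This identifies the critical noise level.
3. For the same target, no noise and every $N$, we collapse the swarm onto a segment with a disturbance whose root-mean-square size is comparable to the initial error (Theorem VI.1). Thus the bad equilibria of [5] can be reached from optimal configurations, and a larger swarm can be collapsed by a smaller disturbance.

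Two ideas have precedents. The instability of lower-dimensional centroidal configurations parallels the saddle property of principal curves [9]. The power needed to hold such a configuration against noise parallels the signal-to-noise limitation for stabilizing linear systems [10].

*Notation.* The closed ball is $\mathbb B(x,r)$, and $|A|$ is the Lebesgue measure of a set $A$. For $Y=(y_i)$ and $Z=(z_i)$ in $(\mathbb R^d)^N$, we set $\langle Y,Z\rangle=\frac1N\sum_i y_i\cdot z_i$ and $\|Y\|^2=\langle Y,Y\rangle$. Gradients and Laplacians are Euclidean. Throughout,

$$h=N^{-1/d},\qquad \theta=\frac{d-1}{d}.$$

Positive constants $c,C$ may change from line to line. They depend only on $d$, the domain and the bounds on the target density. We write $f\asymp g$ when $cg\le f\le Cg$.

## II. Preliminaries

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. The target $\rho^*$ is a probability density on $\Omega$ with $0<\underline\rho\le\rho^*\le\bar\rho<\infty$. The squared error of a configuration is

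$$E(Y)=W_2^2\Big(\frac1N\sum_{i=1}^N\delta_{y_i},\,\rho^*\Big).$$

We recall some standard facts; see [5], [11]. Call $Y$ *collision-free* if its points are distinct. In that case there are affine functions $\ell_i$ with gradients $y_i$ such that, with $\phi=\max_i\ell_i$, the *Laguerre cells*

$$P_i=\{x\in\Omega:\phi(x)=\ell_i(x)\}$$

have mass $1/N$. The optimal map sends $P_i$ to $y_i$. The cells are compact and convex, and

$$(y_i-y_k)\cdot(x-x')\ge0\qquad(x\in P_i,\ x'\in P_k).\tag{1}$$

Let $b_i=N\int_{P_i}x\,d\rho^*\in P_i$ and $b(Y)=(b_i)$. At configurations with collisions we set $b(Y)=Y$. For collision-free $Y$,

$$E(Y)=\|Y-b(Y)\|^2+\sum_i\int_{P_i}|x-b_i|^2\,d\rho^*.\tag{2}$$

For all $Y$ and $Z$,

$$|E(Y)^{1/2}-E(Z)^{1/2}|\le\|Y-Z\|,\qquad E(Y)\ge ch^2.\tag{3}$$

The second bound holds because $N$ balls of radius $ch$ carry at most half of the target mass.

Define $G(Y)=\max\sum_i\int x\cdot y_i\,d\pi_i$, where the maximum runs over the *splittings* $\rho^*=\sum_i\pi_i$ into nonnegative measures of mass $1/N$. Then

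$$E(Y)=\|Y\|^2-2G(Y)+\int|x|^2\,d\rho^*.\tag{4}$$

The function $G$ is convex and Lipschitz on $(\mathbb R^d)^N$, and $\nabla_{y_i}G=b_i/N$ at collision-free points. By Alexandrov's theorem [12, Ch. 6], $G$ has a second-order expansion almost everywhere. At such points we set

$$D_i=N\Delta_{y_i}G\ge0,\qquad D=\frac1N\sum_iD_i=\Delta G.$$

The distributional Laplacian of $G$ is a nonnegative measure whose absolutely continuous part has density $D$.

## III. Problem Formulation

Consider the mean-field velocity $T_t-\mathrm{Id}+\zeta_t$, where $T_t$ is the optimal map from an absolutely continuous state $\mu_t$ to $\rho^*$ and $\zeta_t$ is a disturbance. The derivative formula [13, Thm. 8.4.7] gives

$$\frac{d}{dt}W_2(\mu_t,\rho^*)\le-W_2(\mu_t,\rho^*)+\|\zeta_t\|_{L^2(\mu_t)}.\tag{5}$$

So the mean-field flow is dISS with gain one. An agent cannot spread over its cell, and it moves toward the centroid instead. Adding a disturbance and noise to the particle flow of [1], we obtain

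$$dy_i=\big(b_i(Y)-y_i+u_i\big)\,dt+\sqrt{2\sigma}\,dw_i-dK_i,\qquad i=1,\dots,N.\tag{6}$$

The $w_i$ are independent Brownian motions. The term $K_i$ is the normal reflection that keeps $y_i$ in $\Omega$ [14], and it realizes the no-flux boundary condition. It satisfies $(y_i-\xi)\cdot dK_i\ge0$ for every continuous $\Omega$-valued process $\xi$.

Solutions are understood in the weak sense. The input $u$ is progressively measurable, so it may depend on the whole past. We say that it has *size at most* $\delta$ if

$$\sup_{t\ge0}\mathbb E\|u_t\|^2\le\delta^2.$$

This is the finite-agent form of the $L^2$ bound in (5) and in [1]. It covers external forces as well as errors in computing the centroids.

**Definition III.1** *(Asymptotic gain):* For $\sigma>0$ and $Y_0\in\Omega^N$, let

$$\Gamma=\Gamma(N,\sigma,\delta;Y_0)=\sup\ \limsup_{t\to\infty}\big(\mathbb E\,E(Y_t)\big)^{1/2}.$$

The supremum runs over all solutions of (6) that start at $Y_0$ and have an input of size at most $\delta$.

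**Problem 1.** For the finite swarm (6):

1. Find a dISS estimate with explicit dependence on $N$, $\sigma$ and $\delta$ (Section IV).
2. Determine the order of $\Gamma$ (Section V).
3. Decide whether a noise-free swarm that starts near the target stays near it under small disturbances (Section VI).

For $\sigma>0$, the answers involve the quantity

$$\Theta=h\Big(\frac{\delta^2}{\sigma}\Big)^{\theta/2}=\Big(\frac{\delta^2}{\sigma N^{2/(d-1)}}\Big)^{\frac{d-1}{2d}}.$$

## IV. dISS of Noisy Finite Swarms

Gradient dominance fails for $E$, since $E$ has critical points with large error. The next result restores it by adding a curvature term.

**Proposition IV.1** *(Second-order gradient dominance):* There is a constant $C_0$ such that, for almost every $Y\in\Omega^N$,

$$E(Y)\le C_0\Big(\|Y-b(Y)\|^2+h^2\big(1+D(Y)\big)^\theta\Big).\tag{7}$$

The proof is in Appendix A. Since $\Delta E=2d-2D$, a configuration with a large error has either a large gradient or a very negative Laplacian. The drift exploits the former and the noise exploits the latter.

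**Theorem IV.2** *(Finite-agent dISS):* Let $\sigma>0$. Every solution of (6) with an input of size at most $\delta$ satisfies, for all $t\ge0$,

$$\big(\mathbb E\,E(Y_t)\big)^{1/2}\le\exp\Big(-\frac{c\,\sigma t}{\sigma+h^2}\Big)\big(\mathbb E\,E(Y_0)\big)^{1/2}+C\big(h+\sqrt\sigma+\delta+\Theta\big).$$

*Proof.* Set $g=\|Y-b(Y)\|^2$ and

$$S=\sigma+\delta^2,\qquad M=h^2(S/\sigma)^\theta,\qquad \lambda=\frac{S}{C_0(S+M)}.$$

The inequality $x^\theta\le1+x$, applied to $x=\sigma(1+D)/S$, gives $h^2(1+D)^\theta\le M+\frac MS\sigma(1+D)$. Hence (7) implies

$$\lambda E\le S+g+\sigma(1+D)\qquad\text{a.e. in }\Omega^N.\tag{8}$$

For $t>0$ the law of $Y_t$ is absolutely continuous. Indeed, reflected Brownian motion has a transition density [15], and Girsanov's theorem transfers its null sets to $Y_t$ after localizing $\int_0^t\|u_s\|^2ds$.

Let $G_\varepsilon$ be a standard mollification of $G$, and define $E_\varepsilon$ by (4) with $G_\varepsilon$ in place of $G$. By convexity of $\Omega$, the vector $b^\varepsilon=N\nabla G_\varepsilon$ lies in $\Omega^N$. The reflection therefore contributes

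$$-\frac2N\sum_i(y_i-b_i^\varepsilon)\cdot dK_i\le0$$

to $dE_\varepsilon(Y_t)$. Itô's formula yields

$$e^{\lambda t}\,\mathbb E E_\varepsilon(Y_t)\le\mathbb E E_\varepsilon(Y_0)+\mathbb E\int_0^te^{\lambda s}\Big[\lambda E_\varepsilon+2\langle Y-b^\varepsilon,b-Y+u\rangle+2d\sigma-2\sigma\Delta G_\varepsilon\Big]ds.$$

As $\varepsilon\to0$, we have $E_\varepsilon\to E$ uniformly and $b^\varepsilon\to b$ boundedly almost everywhere. Moreover, $\Delta G_\varepsilon\ge0$ and $\liminf\Delta G_\varepsilon\ge D$ almost everywhere. By dominated convergence and Fatou's lemma, the bracket can be replaced in the limit by

$$\lambda E-2g+2\langle Y-b,u\rangle+2d\sigma-2\sigma D.$$

By Young's inequality and (8), this is at most $S+(2d+1)\sigma+\|u\|^2$, whose expectation is at most $(2d+2)S$. Consequently,

$$\mathbb E\,E(Y_t)\le e^{-\lambda t}\,\mathbb E\,E(Y_0)+(2d+2)C_0(S+M).$$

Finally, $M\le h^2+\Theta^2$. Also $M/S\le h^2/\sigma$, so $\lambda\ge\sigma/(C_0(\sigma+h^2))$. Taking square roots completes the proof. ∎

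**Corollary IV.3** *(Recovery of the mean-field gain):* If $\sigma=N^{-2/d}$, then

$$\big(\mathbb E\,E(Y_t)\big)^{1/2}\le e^{-ct}\big(\mathbb E\,E(Y_0)\big)^{1/2}+C\big(\delta+N^{-1/d}\big).$$

*Proof.* In this case $\Theta=h^{1-\theta}\delta^\theta\le h+\delta$. ∎

**Remark IV.1** *(Choice of swarm size):* Corollary IV.3 reproduces (5) up to constants and the quantization error, which is unavoidable by (3). An accuracy $\varepsilon$ against all disturbances of size $c\varepsilon$ is reached with $N$ of order $\varepsilon^{-d}$, in time $O(\log(1/\varepsilon))$. The noise level does not depend on $\delta$, and the initial configuration may contain collisions.

## V. Sharpness and the Critical Noise Level

In this section and the next, $\Omega=[0,1]^d$ and $\rho^*\equiv1$.

**Theorem V.1** *(Order of the gain):* Let $N$ be a power of two, $0<\sigma\le N^{-2/d}$ and $\delta\ge0$. For every $Y_0\in\Omega^N$,

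$$\Gamma\asymp\min\Big\{1,\ N^{-1/d}+\delta+\Big(\frac{\delta^2}{\sigma N^{2/(d-1)}}\Big)^{\frac{d-1}{2d}}\Big\}.$$

The lower bound rests on two lemmas. The first bounds the input needed to hold the swarm near a given configuration.

**Lemma V.2** *(Holding a configuration):* Let $0<\sigma\le h^2$. Suppose that $Z\in\Omega^N$, $\eta\ge0$ and $\Lambda\ge1$ satisfy

$$\|Y-b(Y)\|\le\eta+\Lambda\|Y-Z\|\quad\text{for all }Y\in\Omega^N,\qquad 2\eta^2+16d\sigma\Lambda\le\delta^2.$$

Then $\Gamma\ge cE(Z)^{1/2}$ for every $Y_0$.

*Proof.* Let $\tau$ be uniform on $[0,1/(2\sigma)]$, drawn at time zero independently of the noise. Take

$$u_t=\mathbf 1_{\{t\ge\tau\}}\big(Y_t-b(Y_t)-\Lambda(Y_t-Z)\big).$$

The drift is bounded, so a solution exists by Girsanov's theorem. After time $\tau$ the drift equals $-\Lambda(Y-Z)$. Since $\operatorname{diam}(\Omega)^2=d$, Itô's formula gives

$$\mathbb E\big[\|Y_t-Z\|^2\mid\tau\big]\le d\,e^{-2\Lambda(t-\tau)}+\frac{d\sigma}{\Lambda}\qquad(t\ge\tau).$$

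Averaging over $\tau$ yields $\mathbb E\big[\mathbf 1_{\{t\ge\tau\}}\|Y_t-Z\|^2\big]\le2d\sigma/\Lambda$. As $\|u_t\|\le\eta+2\Lambda\|Y_t-Z\|$, the input has size at most $\delta$.

For $t\ge1/(2\sigma)$ we get $\mathbb E\|Y_t-Z\|^2\le2dh^2$. By (3), $E(Z)^{1/2}\le\Gamma+\sqrt{2d}\,h\le C\Gamma$. ∎

The second lemma bounds the instability of a rectangular grid. It is proved in Appendix B.

**Lemma V.3** *(Stiffness of a grid):* Let $Z$ consist of the centers of a product grid of $N$ congruent boxes that tile $\Omega$, with side lengths in $[s_-,s_+]$. For every collision-free $Y$,

$$\|b(Y)-Z\|\le C(s_+/s_-)^2\,\|Y-Z\|.$$

*Proof of Theorem V.1.* The upper bound follows from Theorem IV.2 and $E\le d$. By (3), $\Gamma\ge ch$. It remains to bound $\Gamma$ from below by $c\min\{1,\delta\}$ and by $c\min\{1,\Theta\}$.

For the first bound we may assume $\delta^2\ge32dh^2$. Put $\eta=\frac12\min\{1,\delta\}$. If $E^{1/2}>\eta$ everywhere, there is nothing to prove. Otherwise, since $E=d/3>\eta^2$ when all agents sit at a corner, continuity gives $Z\in\Omega^N$ with $E(Z)^{1/2}=\eta$. By (2) and (3), $\|Y-b(Y)\|\le\eta+\|Y-Z\|$. Lemma V.2 applies with $\Lambda=1$.

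For the second bound, let $a=2^{-l}\in[h,1]$. Write $Na=n_1\cdots n_{d-1}$, where the $n_k$ are powers of two within a factor two of each other. Let $Z$ be the grid with side lengths $1/n_1,\dots,1/n_{d-1},a$. Its boxes are its Laguerre cells, so $E(Z)\ge a^2/12$.

With $\beta=(Na)^{-1/(d-1)}\le a$, all side lengths lie in $[\beta/2,2a]$, and $a/\beta=(a/h)^{1/\theta}$. By Lemma V.3, the first hypothesis of Lemma V.2 holds with $\eta=0$ and $\Lambda=C(a/h)^{2/\theta}$. The second holds if $a\le c_1\Theta$, for a suitable constant $c_1$.

If $\min\{1,c_1\Theta\}\le2h$, the desired bound follows from $\Gamma\ge ch$. Otherwise take the largest dyadic $a\le\min\{1,c_1\Theta\}$. Then $a\ge h$, and Lemma V.2 gives $\Gamma\ge ca\ge c\min\{1,\Theta\}$. ∎

**Corollary V.4** *(Critical noise level):* Fix $\delta\in(0,1]$, and let $N\to\infty$ along powers of two. Suppose that $0<\sigma_N\le N^{-2/d}$ and $\sigma_NN^{2/(d-1)}\to\kappa\in[0,\infty]$. Then the lower and upper limits of $\Gamma$ are both of order

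$$\begin{cases}\delta,&\kappa=\infty,\\[2pt] \min\big\{1,\ \delta+(\delta^2/\kappa)^{\frac{d-1}{2d}}\big\},&0<\kappa<\infty,\\[2pt] 1,&\kappa=0.\end{cases}$$

Thus the gain is linear above the critical level. At that level it is of order $\delta^{(d-1)/d}$ for small $\delta$. Below it, every positive disturbance level allows an error of order one.

## VI. Loss of Robustness Without Noise

Lemma V.2 uses a random activation time, so its input is small only in mean square. Without noise, we can reach a bad configuration with a deterministic input that is small at every instant. The dynamics are now

$$\dot Y=b(Y)-Y+u.\tag{9}$$

For the uniform target, $b$ is $C^1$ on the collision-free set [7, Thm. 1.1], so collision-free solutions are unique.

**Theorem VI.1** *(Collapse under vanishing disturbances):* Let $N\ge2$, and let $Y_0\in\Omega^N$ be collision-free. There are a time $T\le CN$ and a deterministic piecewise continuous input with

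$$\sup_{t\ge0}\|u_t\|\le C\,E(Y_0)^{1/2},\qquad u_t=0\ \text{ for }t\ge T,$$

for which the solution of (9) remains collision-free and in $\Omega^N$. For all $t\ge T$, the agents occupy the points

$$\Big(\frac{2i-1}{2N},\frac12,\dots,\frac12\Big),\qquad i=1,\dots,N,$$

so that $E(Y_t)=\frac{d-1}{12}+\frac1{12N^2}$. If $Y_0$ minimizes $E$, then $\sup_t\|u_t\|\le CN^{-1/d}$.

For comparison, placing all agents at the center of the cube gives $E=d/12$.

The proof moves the swarm through configurations arranged in horizontal layers. Write $x=(x',x_d)$, and let $\vartheta_q$ be the uniform measure on $[0,1]^q$. Suppose that the agents are divided into ordered groups, and that all agents in group $j$ have the same height $z_j$. Let $m_j$ be the fraction of agents in that group, and let $\nu_j$ be the empirical probability measure of their first $d-1$ coordinates. Set

$$\bar z_j=m_1+\dots+m_{j-1}+\frac{m_j}2,\qquad R=\sum_jm_j\Big[(z_j-\bar z_j)^2+W_2^2(\nu_j,\vartheta_{d-1})\Big].$$

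Empty groups are ignored, and different groups may have the same height.

**Lemma VI.2** *(Layers are almost stationary):* For every such collision-free configuration,

$$E(Y)\le\frac1{12}\sum_jm_j^3+R,\qquad\|Y-b(Y)\|^2\le R.$$

*Proof.* Send the horizontal slab of thickness $m_j$ centered at height $\bar z_j$ to group $j$, using an optimal plan in the variable $x'$. The total cost is the first bound.

For two agents $i,k$ of the same group, $\ell_i-\ell_k$ is a nonconstant affine function of $x'$ alone. Hence almost every vertical line meets at most one cell of group $j$. It does so in an interval, whose length $L_j(x')$ satisfies $\int L_j\,dx'=m_j$. The second moment of this interval about any height is at least $L_j^3/12$. By Jensen's inequality,

$$\sum_i\int_{P_i}|x-b_i|^2dx\ge\frac1{12}\sum_j\int L_j^3\,dx'\ge\frac1{12}\sum_jm_j^3.$$

Subtracting this from the first bound and using (2) gives the second. ∎

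The lemma bounds the drift independently of the thickness of the layers. A disturbance can therefore thicken one layer indefinitely, provided that it moves one agent at a time.

*Proof of Theorem VI.1.* Any collision-free piecewise linear path solves (9) with $u=\dot Y+Y-b(Y)$. We build a path from $O(N)$ segments of unit duration, and bound the speed and the drift on each.

We use the following fact. Linear interpolation along an optimal matching of two collision-free configurations $Y,Z$ is collision-free. Indeed, optimality gives $(y_i-y_k)\cdot(z_i-z_k)\ge0$.

*Step 1: Reference configurations.* We define sets $\mathcal Q_n^q$ of $n$ points in $[0,1]^q$ whose empirical measures are within $Cn^{-1/q}$ of $\vartheta_q$. For $q=1$, take the midpoints of $n$ equal intervals. For $q\ge2$ and nonnegative integers $n_1,\dots,n_k$ with sum $n$, let

$$\mathcal S(n_1,\dots,n_k)=\bigcup_j\mathcal Q^{q-1}_{n_j}\times\{\bar z_j\},\qquad m_j=n_j/n.$$

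Let $\mathcal Q_n^q$ be this set with $k=\lceil n^{1/q}\rceil$ and with the $n_j$ as equal as possible. Then

$$\tfrac14n^{(q-1)/q}\le n_j\le2n^{(q-1)/q},\tag{10}$$

and the claimed error follows by induction from Lemma VI.2. In particular, $\min E\le Ch^2$.

First move from $Y_0$ to $\mathcal Q_N^d$ along an optimal matching. By (2), (3) and the triangle inequality, both the speed and the drift are at most $CE(Y_0)^{1/2}$.

*Step 2: Merging the layers.* We transfer the agents of layer 2 to layer 1 one at a time, then those of layer 3, and so on. A single transfer goes from

$$\mathcal S(n_1,0,\dots,0,n_j,\dots,n_k)\quad\text{to}\quad\mathcal S(n_1+1,0,\dots,0,n_j-1,\dots,n_k).$$

Choose one agent of layer $j$, called the traveler, and assign it to any site of the new layer 1. Within each of the two layers, match the other agents optimally to the remaining new sites. Then move all agents linearly. The layers above $j$ stay fixed.

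No collision occurs within a layer, by the fact above. Distinct layers keep distinct heights. At intermediate times the traveler is strictly above layer 1 and strictly below all other nonempty layers. So the segment is collision-free.

Apply Lemma VI.2 with the traveler as a separate group, placed after layer 1. The traveler contributes at most $d/N$ to $R$ and to the squared speed. Every other group has height within $1/N$ of its value $\bar z$.

Consider one of the two moving groups, with $n\ge1$ agents. At each end of the segment, its horizontal positions form either $\mathcal Q_n^{d-1}$ or $\mathcal Q_{n+1}^{d-1}$ with one point removed. Removing a point changes the empirical measure by $O(n^{-1/2})$ in $W_2$. By the triangle inequality, the horizontal contribution of this group to $R$ and to the squared speed is at most

$$C\,\frac nN\Big(n^{-2/(d-1)}+\frac1n\Big)$$

along the whole segment. A fixed layer contributes at most $C\frac nNn^{-2/(d-1)}$ to $R$.

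By (10), layer 1 and the nonempty fixed layers satisfy $n^{-2/(d-1)}\le Ch^2$. The layer being emptied has $n\le2N^{(d-1)/d}$. For it, $n^{1-2/(d-1)}/N$ is at most $1/N$ if $d=2$, and at most $Ch^2$ if $d\ge3$. Since $1/N\le h^2$, we conclude that $R\le Ch^2$ and $\|\dot Y\|\le Ch$. Thus $\|u\|\le Ch$ during every transfer. After at most $N$ transfers, the configuration is $\mathcal Q_N^{d-1}\times\{\frac12\}$.

*Step 3: Lowering the dimension.* When all agents have height $\frac12$, their cells are vertical prisms. The vertical drift vanishes, and the horizontal drift is that of the problem in dimension $d-1$. If $d-1\ge2$, repeat Step 2 in that dimension, with an input of size $CN^{-1/(d-1)}\le Ch$.

Continuing in this way, we reach $\mathcal Q_N^1\times\{\frac12\}^{d-1}$ after at most $dN$ segments in total. The cells are now parallel slabs centered at the agents. This configuration is an equilibrium with the stated error, and we switch the input off. Since $h\le CE(Y_0)^{1/2}$ by (3), the bound on $u$ follows. ∎

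**Remark VI.1** *(Comparison with the mean field):* No estimate of the form

$$E(Y_t)^{1/2}\le\beta\big(E(Y_0)^{1/2},t\big)+\gamma\big(\sup_s\|u_s\|\big)+o_N(1)$$

can hold for (9) with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ independent of $N$, even for optimal initial configurations. This does not contradict (5). For an atomic measure, (2) shows that the drift controls only part of the error, and the disturbance accumulates error in the other part.

## VII. Conclusions

A finite swarm does not automatically inherit dISS from the mean-field transport flow. Noise of level $N^{-2/d}$ restores a linear gain, with the optimal dependence on $N$, for every target bounded above and below on a compact convex domain. For the uniform cube and $N$ a power of two, we found the order of the gain at all smaller positive noise levels.

The lower bounds are proved only for the uniform cube. They also use the root-mean-square norm over the agents: the traveler in Theorem VI.1 may receive an input of order one. Lower bounds for other targets, and the gain when every individual input is small, remain open.

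## Appendix A. Proof of Proposition IV.1

Here $\Omega$ and $\rho^*$ are as in Section II. Fix a collision-free $Y\in\Omega^N$ at which $G$ has a second-order expansion. We first show that a long cell is unstable wherever $\phi$ is nearly affine. We then find many such cells, and conclude with a covering argument.

**Lemma A.1** *(Long cells are unstable):* There is a constant $C_1$ with the following property. Suppose that $x\in P_i$, that $\mathbb B(x,\beta)\subset\Omega$, and that $\phi-\ell_i\le\tau$ on this ball for some $\tau>0$. If $\beta^{d-1}\operatorname{diam}P_i\ge C_1/N$, then

$$D_i\ge c\,(\operatorname{diam}P_i)^2/\tau.$$

*Proof.* By John's theorem [16], there is an affine map $Az=p+Lz$ such that $K=A^{-1}P_i$ satisfies $\mathbb B(0,1)\subset K\subset\mathbb B(0,d)$. We may assume that $Le_k=a_kv_k$, with $v_k$ orthonormal and $a_1\ge\dots\ge a_d>0$. Then

$$a_1\asymp\operatorname{diam}P_i,\qquad|\det L|\asymp1/N,\qquad a_1a_d^{d-1}\le C/N.$$

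For $C_1$ large, it follows that $4d\,a_d\le\beta$.

Let $z_0=A^{-1}x$ and $f=(\phi-\ell_i)\circ A$. This function is convex and nonnegative, and it vanishes on $K$. For $0\le s\le4d$, we have $A(z_0+se_d)\in\mathbb B(x,\beta)$. Set $p_s=\frac12(z_0+se_d)$. Every point of $\mathbb B(p_s,\frac12)$ is the midpoint of $z_0+se_d$ and a point of $K$. Hence $A$ maps this ball into $\Omega$, and $0\le f\le\tau$ on it. By convexity,

$$|\nabla f|\le4\tau\quad\text{a.e. on }U_s=\mathbb B(p_s,\tfrac14).\tag{11}$$

We have $U_0\subset K$, while $U_{4d}$ is disjoint from $K$ because $|p_{4d}|\ge3d/2$. Therefore

$$J(s)=\int_K\Big(\frac1{16}-|z-p_s|^2\Big)_+dz$$

goes from a positive dimensional constant at $s=0$ to zero at $s=4d$. Fix $s$ such that

$$J'(s)=\int_{K\cap U_s}(z-p_s)\cdot e_d\,dz\le-c.\tag{12}$$

Let $O_\alpha$ be the rotation about $p_s$ by the angle $\alpha$ in the $(e_1,e_d)$ plane, oriented so that

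$$(O_\alpha z-O_{-\alpha}z)\cdot e_1=-2\sin\alpha\,(z-p_s)\cdot e_d.$$

Modify the optimal splitting on the part $\underline\rho\,dx$ of $\rho^*$ in the ellipsoid $AU_s$: give the point $AO_\alpha z$ to the agent that owned $Az$. This is again a splitting, since $O_\alpha$ preserves Lebesgue measure on $U_s$.

Let $V\in(\mathbb R^d)^N$ equal $v_1$ in slot $i$ and zero elsewhere. Test $G(Y\pm\varepsilon V)$ with the splittings of angles $\pm\alpha$, and add the two inequalities. This gives

$$\begin{aligned}\frac{G(Y+\varepsilon V)+G(Y-\varepsilon V)-2G(Y)}{\underline\rho\,|\det L|}\ \ge\ &\int_{U_s}L(O_\alpha z+O_{-\alpha}z-2z)\cdot\nabla\phi(Az)\,dz\\&+\varepsilon\int_{K\cap U_s}L(O_\alpha z-O_{-\alpha}z)\cdot v_1\,dz.\end{aligned}$$

The field $O_\alpha z+O_{-\alpha}z-2z$ has mean zero on $U_s$ and norm at most $\alpha^2$. We may thus subtract $y_i$ from $\nabla\phi$ in the first integral. Since $L^{\top}(\nabla\phi(Az)-y_i)=\nabla f(z)$, (11) bounds that integral from below by $-C\tau\alpha^2$. By (12), the second term is at least $c\,\varepsilon a_1\sin\alpha$ for small $\alpha,\varepsilon>0$.

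Choose $\alpha=c'\varepsilon a_1/\tau$ with $c'$ small, divide by $\varepsilon^2$, and let $\varepsilon\to0$. The second derivative of $G$ along $V$ is at least $ca_1^2/(N\tau)$. As $G$ is convex, the same lower bound holds for $\Delta_{y_i}G$. ∎

Define the displacement $\varrho(x)=\max\{|x-y_i|:x\in P_i\}$, which is upper semicontinuous on $\Omega$. Call $x_0\in\Omega$ a *peak* if

$$\varrho(x)\le\varrho(x_0)+\tfrac12|x-x_0|\qquad\text{for all }x\in\Omega.$$

**Lemma A.2** *(Cells near a peak):* There is a constant $C_2$ with the following property. If $x_0$ is a peak and $r=\varrho(x_0)\ge C_2h$, then at least $cNr^d$ indices $i$ satisfy

$$P_i\subset\mathbb B(x_0,8r)\qquad\text{and}\qquad r^2\le C\big(|y_i-b_i|^2+h^2D_i^\theta\big).\tag{13}$$

*Proof.* Let $y$ be an agent whose cell contains $x_0$, with $|y-x_0|=r$. Let $m=\frac12(x_0+y)\in\Omega$. For $x\in P_i\cap\mathbb B(m,r/4)$, (1) gives

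$$(y_i-x)\cdot(x-x_0)\ge(y-x)\cdot(x-x_0)=\frac{r^2}4-|x-m|^2\ge\frac{3r^2}{16}.$$

Since $|x-x_0|\le3r/4$, this and the peak property yield

$$|y_i-x|\ge r/4,\qquad|y_i-x_0|\le3r.\tag{14}$$

Any $\tilde x\in P_i$ then satisfies

$$|\tilde x-x_0|\le\varrho(\tilde x)+3r\le4r+\tfrac12|\tilde x-x_0|.$$

Hence $P_i\subset\mathbb B(x_0,8r)$.

Because $\Omega$ is convex and $r\le\operatorname{diam}\Omega$, the set $\Omega\cap\mathbb B(m,r/4)$ contains a ball $\mathbb B(x_1,3\kappa r)$, where $\kappa>0$ depends only on $\Omega$. Put

$$U=\mathbb B(x_1,\kappa r),\qquad\beta=\Big(\frac{8C_1}{Nr}\Big)^{1/(d-1)},\qquad s=\sqrt d\,\beta.$$

We have $\beta/r\asymp(h/r)^{1/\theta}$, so $s\le\kappa r$ if $C_2$ is large. For $x\in U$, let

$$\omega(x)=\sum_{k=1}^d\big[\phi(x+se_k)+\phi(x-se_k)-2\phi(x)\big].$$

If $x\in P_i$, then $\omega(x)$ is the sum of the values of the nonnegative convex function $\phi-\ell_i$ at the points $x\pm se_k$. Their convex hull contains $\mathbb B(x,\beta)$. Hence $\phi-\ell_i\le\omega(x)$ on that ball.

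By (14), $\partial_k\phi$ has oscillation at most $6r$ on $\mathbb B(x_1,3\kappa r)$. It is also monotone along lines parallel to $e_k$. The $k$-th term of $\omega$ therefore has integral at most $6rs^2$ on each chord of $U$ in that direction. Thus $\int_U\omega\le C\beta^2|U|$. By Markov's inequality, $\omega\le C\beta^2$ on a set $U'\subset U$ with $|U'|\ge|U|/2$.

At least $N\rho^*(U')\ge cNr^d$ cells meet $U'$. Let $P_i$ be one of them, and take $x\in P_i\cap U'$. If $|y_i-b_i|\ge r/8$, then (13) holds. Otherwise, (14) gives $\operatorname{diam}P_i\ge|x-b_i|\ge r/8$. Lemma A.1 then applies with $\tau=C\beta^2$, and yields

$$D_i\ge c\,r^2/\beta^2\ge c\,(r/h)^{2/\theta}.$$

This again implies (13). ∎

*Proof of Proposition IV.1.* Given $x\in\Omega$, let $x_0$ maximize $\varrho(\cdot)-\frac12|\cdot-x|$ over $\Omega$. By the triangle inequality, $x_0$ is a peak. With $r=\varrho(x_0)$, we also have

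$$\varrho(x)\le r,\qquad|x-x_0|\le2r.$$

Consider the balls $\mathbb B(x_0,8r)$ obtained from the points $x$ with $\varrho(x)\ge C_2h$. The Vitali covering lemma gives a disjoint subfamily $\mathbb B(x_k,8r_k)$ such that every ball of the family meets one with $r_k\ge r/2$. Each of these points $x$ then lies in some $\mathbb B(x_k,28r_k)$ with $\varrho(x)\le2r_k$. Therefore

$$E(Y)=\int\varrho^2\,d\rho^*\le C_2^2h^2+C\sum_kr_k^{d+2}.$$

Let $I_k$ be the set of indices provided by Lemma A.2 at $x_k$. These sets are disjoint, because the corresponding cells lie in disjoint balls. Since $I_k$ has at least $cNr_k^d$ elements,

$$\sum_kr_k^{d+2}\le\frac CN\sum_k\sum_{i\in I_k}r_k^2\le\frac CN\sum_{i=1}^N\big(|y_i-b_i|^2+h^2D_i^\theta\big).$$

By concavity, $\frac1N\sum_iD_i^\theta\le D^\theta$. This proves (7). ∎

## Appendix B. Proof of Lemma V.3

Let $Q_i$ be the box centered at $z_i$, let $P_i$ be the cells of $Y$, and write $b=b(Y)$. For $x\in P_i\cap Q_k$, set

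$$f(x)=\tfrac12\big(|x-z_i|^2-|x-z_k|^2\big).$$

This defines $f$ almost everywhere. Both partitions have cells of volume $1/N$, so $\int f=\langle Z,Z-b\rangle$. Optimality of $(P_i)$ for $Y$ gives $\langle Y,b-Z\rangle\ge0$. Hence

$$\int f\le\langle Y-Z,b-Z\rangle\le\|Y-Z\|\,\|b-Z\|.\tag{15}$$

The function $f$ is a sum of nonnegative terms, one for each coordinate. Examining them separately gives, for $x\in P_i\cap Q_k$,

$$f(x)\ge\tfrac12\operatorname{dist}(x,Q_i)^2,\qquad f(x)\ge s_-\operatorname{dist}(x,\partial Q_k)\quad\text{if }i\ne k.\tag{16}$$

Let $\epsilon_i=N|Q_i\setminus P_i|=N|P_i\setminus Q_i|$. The points of $Q_i$ within distance $t$ of its boundary have volume at most $2dt/(s_-N)$. So at least half of $Q_i\setminus P_i$ is at distance at least $\epsilon_is_-/(4d)$ from that boundary. By (16),

$$\int_{Q_i}f\ge\frac{s_-^2\epsilon_i^2}{8dN}.\tag{17}$$

Next, we have

$$b_i-z_i=N\int_{P_i\setminus Q_i}(x-z_i)\,dx-N\int_{Q_i\setminus P_i}(x-z_i)\,dx.$$

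Use $|x-z_i|\le\operatorname{dist}(x,Q_i)+\frac12\sqrt d\,s_+$, the Cauchy–Schwarz inequality and (16) to obtain

$$|b_i-z_i|\le\sqrt d\,s_+\epsilon_i+\Big(2N\int_{P_i}f\Big)^{1/2}.$$

Squaring, averaging over $i$ and applying (17) gives $\|b-Z\|^2\le C(s_+/s_-)^2\int f$. Together with (15), this proves the lemma. ∎
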